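# Detection of Finite-State Sources Using a Shared Quantizer: The Exact Number of Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to detecting machine-generated text passes every token surprisal through one $k$-bin quantizer and compares the bin sequence with references. We determine exactly when this step can erase the difference between two sources. Consider two hidden Markov sources with $D$ states in total. A suitable $k$-bin quantizer always keeps them apart if and only if $D\le k$ for interval bins, $D\le k(k+1)/2$ for arbitrary deterministic bins, and $D\le 2^k-1$ for randomized bins. The last threshold is attained by jittering the boundaries of any interval quantizer, with no knowledge of the sources. Adding noise therefore reduces the required number of bins exponentially. Up to each threshold, and for positive stationary sources on a finite alphabet, a reference-based detector needs only a constant factor more data than the likelihood-ratio test on unquantized data. With one more state, there are sources that no quantizer of the class distinguishes, at any Markov order and with any amount of data.

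## 1. Introduction

SurpMark (Chen & Khisti, 2026) scores a passage with a proxy language model, maps the token surprisals to $k$ bins by $k$-means, and compares the bin transitions with human and machine references. Its two design parameters are the number of bins and the Markov order. Chen and Khisti choose $k$ by balancing an $O(1/k)$ discretization error against an estimation error in a first-order model. They leave richer dependence to future work.

An additive error bound does not say whether any evidence survives quantization, since the divergence between a good generator and human text may be smaller than the bound. For independent observations this causes no difficulty: two bins separate any two distributions, and randomization never increases the best achievable divergence. Surprisals, however, depend on the hidden state of both the writer and the proxy. The same quantizer must serve at every position, and the law of the bins is a polynomial in that quantizer. Evidence from different positions can then cancel exactly.

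In this paper, we ask how many bins are needed to rule out such cancellation for sources with a given amount of memory. The answer is linear in the number of states for interval bins, such as those of $k$-means. It is of square-root order for general deterministic bins and logarithmic for randomized bins. All three thresholds are exact.

### 1.1. Main Contributions

- We find the exact number of bins for all three quantizer classes, with no assumption on the alphabet, stationarity or mixing (Theorem 3.1).
- We give a quantizer, drawn without seeing any data, that almost surely attains the logarithmic threshold (Corollary 3.2).
- We show that the same thresholds govern sample complexity. For positive sources, the worst-case cost of quantization jumps from a constant factor to infinity (Theorem 3.3).

### 1.2. Related Work

Optimal quantizers for testing independent observations are deterministic likelihood-ratio quantizers (Tsitsiklis, 1993). Bhatt et al. (2021) and Pensia et al. (2023) proved reverse data-processing inequalities, by which two bins cost at most a logarithmic factor in sample size. Pillutla et al. (2023) proved the additive bound that SurpMark builds on. Villard et al. (2010) studied hidden Markov sources as the number of bins tends to infinity. Testing against references goes back to Gutman (1989); see also Gerber & Polyanskiy (2024).

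It is classical that distinct sources with $D$ states in total differ on a block of length less than $D$ (Paz, 1971). Kiefer & Sistla (2016) study their distinguishability without quantization. Our interval threshold follows directly from the length bound. To our knowledge, the other two thresholds are new.

Both rest on lower bounds for noncommutative branching programs. Nisan (1991) characterized their size by ranks and showed that the $k\times k$ determinant needs size $2^k$. We obtain the same bound for every nonzero multilinear form that vanishes on tuples of rank less than $k$, whatever its degree. Lower bounds for entire determinantal ideals are known for sparsity (Draisma et al., 2021) and for commutative circuits (Andrews & Forbes, 2022). Our deterministic bound borrows semistability (King, 1994), the filtration of Harder & Narasimhan (1975), slopes of filtered spaces (Faltings & Wüstholz, 1994), semistable reduction (Langton, 1975), and gradings by torus actions (Weist, 2013). We prove the versions that we use.

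## 2. Shared Quantization: Detailed Methodology

**Finite-State Sources.** A source $P$ with $d_P$ states consists of an initial distribution $\pi$ and a $d_P\times d_P$ matrix $A$ of Borel measures on $\mathbb R$, with $A(\mathbb R)$ stochastic. From state $i$, it moves to state $j$ and emits a value in $B$ with probability $A_{ij}(B)$. Writing $A(f)=\int f\,dA$, its outputs $s_1,s_2,\dots$ satisfy

$$
\mathbb E\prod_{t=1}^{\ell}f_t(s_t)=\pi A(f_1)\cdots A(f_\ell)\mathbf 1. \tag{1}
$$

This includes all finite hidden Markov models. It also includes the surprisals of a $d_1$-state generator scored by a $d_2$-state proxy, with $d_1d_2$ states. We write $P\ne Q$ when the output laws differ.

**Three Classes of Quantizers.** A *randomized* $k$-bin quantizer $W$ is a list of nonnegative Borel functions $W_1,\dots,W_k$ with sum $1$. It maps $s_t$ to bin $j$ with probability $W_j(s_t)$, independently over $t$. It is *deterministic* if each $W_j$ is an indicator, and an *interval* quantizer if each $W_j$ is the indicator of an interval. Empty bins are allowed. The law of the infinite bin sequence is denoted by $WP$.

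**Jittered Thresholds.** Fix an interval quantizer $q:\mathbb R\to\{1,\dots,k\}$ and $\eta\in(0,1]$. Enumerate the rationals as $r_1,r_2,\dots$. Draw independent uniform variables $\xi_{ji}\in[0,1]$ once, and put

$$
g_j(s)=\frac1k\sum_{i\ge1}2^{-i}\xi_{ji}\mathbf 1\{s\le r_i\},\qquad j<k.
$$

At each token, output $q(s_t)$ with probability $1-\eta$. Otherwise draw a fresh uniform $U\in(0,1]$ and output the least $j$ with $g_1(s_t)+\dots+g_j(s_t)\ge U$, or $k$ if there is none. For fixed $U$ this rule is monotone in $s_t$, so each token is binned by intervals with random boundaries.

**Reference-based Detection.** We observe a length-$N$ reference from each of $P$ and $Q$, and a length-$n$ test sequence from one of them, all independent. Fix a finite list $\mathcal W$ of quantizers and a block length $\ell$. Offline, choose the quantizer $W\in\mathcal W$ and the bin pattern $y$ of length $\ell$ for which the two reference frequencies differ most. Online, quantize the test sequence with $W$ and select the reference whose frequency of $y$ is nearer to that of the test sequence.

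## 3. Analysis

**Scope of the model.** We make no Markov assumption on the surprisals or on the bins. If the surprisals were themselves first-order Markov, distinct sources would differ on blocks of length two, and three intervals would separate them. The results below cover the dependence that this idealization omits. Proofs are in Appendix A.

### 3.1. The Exact Number of Bins

For the interval, deterministic and randomized classes, define

$$
D_{\rm int}(k)=k,\qquad D_{\rm det}(k)=\frac{k(k+1)}2,\qquad D_{\rm ran}(k)=2^k-1.
$$

**Theorem 3.1.** *Let $k\ge2$ and let $\mathcal C$ be one of the three classes.*

*(a) Suppose $P\ne Q$ and $d_P+d_Q\le D_{\mathcal C}(k)$. Let $\ell_0$ be the shortest block length at which they differ. Then $\ell_0<d_P+d_Q$, and there is a $k$-bin quantizer $W\in\mathcal C$ such that $WP$ and $WQ$ differ at length $\ell_0$.*

*(b) There are stationary sources $P\ne Q$ on $\{1,\dots,k+1\}$ with $d_P+d_Q=D_{\mathcal C}(k)+1$ such that $WP=WQ$ for every $k$-bin quantizer $W\in\mathcal C$. Here $Q$ is i.i.d. uniform, $P$ is $1$-dependent, and all the probabilities $A_{ij}(\{x\})$ are positive.*

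Up to the threshold, quantization requires no increase in block length. Beyond it, no increase in Markov order can replace the missing bin, even for sources that mix in one step.

**Corollary 3.2.** *Suppose $P\ne Q$ and $d_P+d_Q<2^k$.*

*(a) For every $q$ and $\eta$, and almost every $\xi$, the jittered quantizer separates $P$ and $Q$ at length $\ell_0$.*

*(b) If all the emission measures are atomless, some deterministic $k$-bin quantizer does so too.*

One draw of $\xi$ thus works for any countable family of such pairs. For stationary ergodic sources, the ergodic theorem then makes the sign test based on the generalized Jensen–Shannon gap consistent, provided the gap is computed from length-$\ell_0$ block frequencies and $N/n$ is fixed.

### 3.2. Sample Complexity Analysis

Let $n^*(P,Q)$ be the least length at which the unquantized laws have total variation distance at least $1/2$. This is the sample complexity of an oracle that knows both likelihoods.

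**Theorem 3.3.** *Fix $k$, a class $\mathcal C$, a finite alphabet $\mathcal X\subset\mathbb R$, and $\gamma>0$. There are a finite list $\mathcal W$ of $k$-bin quantizers in $\mathcal C$, a length $\ell$, and a constant $C$ with the following property. For all stationary $P\ne Q$ on $\mathcal X$ with $d_P+d_Q\le D_{\mathcal C}(k)$ and all $A_{ij}(\{x\})\ge\gamma$, the detector of Section 2 errs under either hypothesis with probability at most*

$$
C\exp\left(-\frac{\min\{N,n\}}{C\,n^*(P,Q)}\right).
$$

The constant is uniform as $P$ approaches $Q$, and near models whose parameters are not identifiable. By Theorem 3.1(b), the statement fails with one more state when $|\mathcal X|=k+1$ and $\gamma$ is small.

### 3.3. The Underlying Algebraic Statement

Let $F\ne0$ be an $\ell$-linear form on a finite-dimensional real space $V$, with $\ell\ge1$. Let $E_t$ be the span of the $t$-linear forms obtained by fixing the last $\ell-t$ arguments. Define the *size* of $F$ by

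$$
|F|=\sum_{t=0}^{\ell}\dim E_t.
$$

This is Nisan's branching-program size. For $V=\mathbb R^{\mathcal X}$, say that $W$ *detects* $F$ if $F(W_{y_1},\dots,W_{y_\ell})\ne0$ for some pattern $y$.

**Proposition 3.4.** *Let $\mathcal X\subset\mathbb R$ be finite. Every nonzero multilinear form on $\mathbb R^{\mathcal X}$ of size at most $D_{\mathcal C}(k)$ is detected by a $k$-bin quantizer in $\mathcal C$.*

## 4. Examples

**Required Bins.** Theorem 3.1 gives the following worst-case counts.

| Total states | Interval | Deterministic | Randomized |
|---|---|---|---|
| $2$ | $2$ | $2$ | $2$ |
| $100$ | $100$ | $14$ | $7$ |
| $10^6$ | $10^6$ | $1414$ | $20$ |

At $k=7$, a value used by SurpMark, the three classes cover $7$, $28$ and $127$ states.

**Loss of a Perfect Signal.** Let $P$ emit independent uniform even permutations of $\{1,\dots,k+1\}$, one after another, and let $Q$ emit odd permutations. One unquantized block identifies the source. After any $k$-bin quantizer, the two probabilities of a block $y$ differ by a multiple of $\det[W_{y_t}(x)]_{t,x}$. Two rows coincide, so the difference is zero.

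**Graph Coloring.** For a graph $G$, take $F=\prod_{\{i,j\}\in G}(f_{ij}(i)-f_{ij}(j))$, with one argument per edge. A deterministic quantizer detects $F$ exactly when it properly colors $G$. In this case Proposition 3.4 is the familiar fact that a graph with fewer than $\binom{k+1}2$ edges is $k$-colorable.

## 5. Conclusion

We determined the number of shared bins needed to distinguish finite-state sources. In the worst case, interval quantizers need one bin per state, whereas jittered quantizers need about one bin per bit of memory. For positive sources, the same thresholds decide whether quantization has bounded statistical cost.

**Limitations.** The thresholds are worst-case, and particular pairs can need far fewer bins. The constant and block length in Theorem 3.3 are not explicit. The detector sees only the bins, not the randomness that produced them, and it may need longer blocks than SurpMark's pairs. We have not tested jittering on real text.

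## A. Theoretical Analysis

### A.1. Problem Setup

A *representation* on a finite-dimensional space $M$ consists of a linear map $A:V\to\operatorname{End}(M)$, a vector $v\in M$, and a functional $u\in M^*$. It defines the forms

$$
S_\ell(f_1,\dots,f_\ell)=uA(f_1)\cdots A(f_\ell)v,\qquad \ell\ge0.
$$

By (1) and a direct sum, $P-Q$ has a representation of dimension $d_P+d_Q$.

For an $\ell$-linear form $F$, let $L(f):E_t\to E_{t-1}$ insert $f$ as the last argument, and put $L(f)=0$ on $E_0=\mathbb R$. Take $M=\bigoplus_tE_t$, take $v=F$, and let $u$ read the $E_0$ component. This *canonical representation* has dimension $|F|$. It gives $F$ in degree $\ell$ and zero in all other degrees.

**Lemma A.1.** *If a representation on $M$ has $S_0=\dots=S_{\ell-1}=0$ and $F=S_\ell\ne0$, then $\ell+1\le|F|\le\dim M$.*

*Proof.* Each $E_t$ is nonzero, which gives the first inequality. Let $R_t$ be the span of the vectors $A(f_1)\cdots A(f_s)v$ with $s\le t$, and let $R_{-1}=0$. The map $z\mapsto uA(\cdot)\cdots A(\cdot)z$, with $\ell-t$ free arguments, sends $R_t$ onto $E_{\ell-t}$ and kills $R_{t-1}$. Hence $\dim E_{\ell-t}\le\dim R_t-\dim R_{t-1}$. Sum over $t$. ∎

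### A.2. Auxiliary Results from Literature

**Lemma A.2** (Carlyle & Paz, 1971). *Let $S$ be a real function on words over a finite alphabet. The matrix $(S(ww'))_{w,w'}$ has rank at most $D$ if and only if $S(x_1\cdots x_\ell)=uA_{x_1}\cdots A_{x_\ell}v$ for some vectors and matrices of dimension at most $D$.*

**Lemma A.3** (Dvoretzky et al., 1951). *Given finitely many finite atomless Borel measures $\mu_i$ and a randomized quantizer $W$, there is a Borel partition $B_1,\dots,B_k$ with $\mu_i(B_j)=\int W_j\,d\mu_i$ for all $i,j$.*

**Lemma A.4** (Birkhoff, 1957). *A matrix with positive entries contracts Hilbert's projective metric on the positive cone by a factor strictly less than one.*

**Lemma A.5** (Glynn & Ormoneit, 2002). *Let $(Z_t)$ be a stationary Markov chain whose $m$-step transition laws all dominate $\lambda\varphi$, for some $\lambda>0$ and probability measure $\varphi$. For $0\le f\le1$,*

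$$
\Pr\left(\left|\frac1n\sum_{t=1}^nf(Z_t)-\mathbb Ef(Z_1)\right|\ge\epsilon\right)\le Ce^{-n\epsilon^2/C},
$$

*where $C$ depends only on $m$ and $\lambda$.*

The cited inequality gives this when $n\epsilon\ge4m/\lambda$. The remaining range is covered by enlarging $C$.

### A.3. Interval and Randomized Bins

**Proof of Proposition 3.4 for intervals.** The functions $\mathbf 1\{x\le c\}$ span $\mathbb R^{\mathcal X}$, so $F$ is nonzero on some $\ell$ of them. Their thresholds cut out at most $\ell+1\le|F|\le k$ intervals. By multilinearity, this quantizer detects $F$. ∎

For the randomized case, fix a vector $f_0\in V$. Let $\mathcal U_k$ be the family of subspaces $\operatorname{span}(f_0,f_1,\dots,f_{k-1})$, with $f_1,\dots,f_{k-1}\in V$ arbitrary. Given a representation, put

$$
R(U)=\operatorname{span}\{A(g_1)\cdots A(g_s)v:\ s\ge0,\ g_i\in U\}.
$$

**Lemma A.6** (Doubling). *If $u$ vanishes on $R(U)$ for every $U\in\mathcal U_k$, but not on $R(V)$, then $\dim M\ge2^k$.*

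*Proof.* We use induction on $k$, over all $V$ and all representations. For $k=1$, we have $u\ne0$, $v\ne0$ and $uv=0$, so $\dim M\ge2$.

Let $k\ge2$, and write $T_j=\sum_{U\in\mathcal U_j}R(U)$. Then $T_{k-1}\subseteq T_k$, and $A(f)T_{k-1}\subseteq T_k$ for every $f\in V$. If $T_{k-1}=T_k$, this space is invariant and contains $v$, so it contains $R(V)$. That is impossible because $u$ vanishes on $T_k$.

Hence some $U\in\mathcal U_k$ has $R(U)\not\subseteq T_{k-1}$. Choose a functional $u'$ that vanishes on $T_{k-1}$ but not on $R(U)$. Apply the induction hypothesis with $(U,R(U),u')$ in place of $(V,M,u)$. It gives

$$
\dim R(U)\ge2^{k-1}. \tag{2}
$$

Inequality (2) is certified by a minor formed from finitely many words in $A(f_0),\dots,A(f_{k-1})$ applied to $v$. That minor is a nonzero polynomial in $(f_1,\dots,f_{k-1})$, and (2) holds wherever it does not vanish.

The transposed representation satisfies the same hypothesis. Thus, off the zero set of another nonzero polynomial, the space

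$$
O(U)=\operatorname{span}\{uA(g_1)\cdots A(g_s):\ s\ge0,\ g_i\in U\}
$$

also has dimension at least $2^{k-1}$. Choose $U\in\mathcal U_k$ for which both bounds hold. By hypothesis $O(U)$ annihilates $R(U)$, so $\dim M\ge\dim O(U)+\dim R(U)\ge2^k$. ∎

**Proof of Proposition 3.4 for randomized bins.** Apply Lemma A.6 to the canonical representation, with $f_0$ the constant function $1$. Since $|F|<2^k$, the form $F$ is nonzero on $U^\ell$ for some $U=\operatorname{span}(1,f_1,\dots,f_{k-1})$. For small $\epsilon>0$, put $W_j=(1+\epsilon f_j)/k$ for $j<k$ and $W_k=1-\sum_{j<k}W_j$. These functions form a quantizer and span $U$, so they detect $F$. ∎

### A.4. Deterministic Bins

#### A.4.1. Auxiliary Results

A *system* is a list of linear maps $A_1,\dots,A_s:X\to Y$, where $p=\dim X$ and $q=\dim Y$ are positive and finite. For a *pair* $Z=(X',Y')$ of subspaces, define

$$
\theta(Z)=\frac{\dim X'}p-\frac{\dim Y'}q.
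$$

The pair is *closed under* $A_j$ if $A_jX'\subseteq Y'$, and *invariant* if it is closed under every $A_j$. The system is *semistable* if $\theta\le0$ on invariant pairs.

The pairs closed under a given set of the maps are preserved by sums and intersections, and

$$
\theta(Z+Z')+\theta(Z\cap Z')=\theta(Z)+\theta(Z').
$$

Among those pairs, $\theta$ therefore has a unique largest maximizer. We use the following consequence twice.

$(*)$ *If $X$ and $Y$ are $\mathbb Z^i$-graded and all the maps are homogeneous, the largest maximizer is a pair of graded subspaces.*

Indeed, fix one coordinate of the grading and multiply each component of degree $a$ in that coordinate by $2^a$. Conjugation by this operation rescales each map. The operation thus permutes the maximizers and fixes the largest, which is therefore a sum of its intersections with the eigenspaces.

**Lemma A.7.** *Consider a semistable system and $r\le s$. Suppose that, for each $i\le r$, a pair $Z_i$ is closed under all $A_j$ with $j\ne i$ and has $\theta(Z_i)>0$. Then*

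$$
\sum_{i=1}^r\theta(Z_i)\le1\qquad\text{and}\qquad r\le p+q-1.
$$

*Proof.* We modify the system in $r$ stages. Each stage preserves $p$, $q$, semistability, and the dimensions and closure properties of the pairs $Z_j$. After stage $i$, the spaces carry $\mathbb Z^i$-gradings such that:

1. Each $A_j$ with $j\le i$ lowers the $j$th degree by one and preserves the other degrees. Each $A_j$ with $j>i$ preserves all degrees.
2. For $j\le i$, let $\nu_j$ be the mean $j$th degree of a homogeneous basis of $X$ minus that of $Y$. Then $\nu_j\ge\theta(Z_j)$.

*Choosing a filtration.* Suppose stage $i-1$ is complete. Consider decreasing chains of graded pairs $Z^a=(X^a,Y^a)$, $a\in\mathbb Z$, equal to $(X,Y)$ for all small $a$ and to $(0,0)$ for all large $a$. Call a chain *admissible* if

$$
A_jX^a\subseteq Y^a\quad(j\ne i),\qquad A_iX^a\subseteq Y^{a-1}.
$$

Its *value* is the finite sum $\sum_a\theta(Z^a)$.

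By $(*)$, there is a graded pair $Z$ closed under all $A_j$ with $j\ne i$ and satisfying $\theta(Z)\ge\theta(Z_i)$. The chain $(X,Y)\supseteq Z\supseteq(0,0)$ is admissible and has value $\theta(Z)$.

In any admissible chain, $Z^a=Z^{a-1}$ makes $Z^a$ invariant, so $\theta(Z^a)\le0$. There are at most $p+q$ other indices, and $\theta\le1$. The values are thus bounded above and lie in $(pq)^{-1}\mathbb Z$. Choose a chain of maximum value.

*Passing to the graded system.* Replace $X$ by $\bigoplus_aX^a/X^{a+1}$, and likewise $Y$, with $a$ as the $i$th degree. The map $A_i$ induces maps $X^a/X^{a+1}\to Y^{a-1}/Y^a$. The other $A_j$ induce maps that preserve $a$. This gives property 1.

Replace each subspace $X'$ occurring in a pair $Z_j$ by $\bigoplus_a\big((X'\cap X^a)+X^{a+1}\big)/X^{a+1}$, and likewise in $Y$. This preserves dimensions and closure properties. The earlier $\nu_j$ are unchanged, and summation by parts gives

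$$
\nu_i=\sum_aa\big(\theta(Z^a)-\theta(Z^{a+1})\big)=\sum_a\theta(Z^a)\ge\theta(Z_i).
$$

Suppose the new system is not semistable. By $(*)$, it has a graded invariant pair $G$ with $\theta(G)>0$. Write $G=\bigoplus_aG^a/Z^{a+1}$, where the $G^a$ are graded pairs with $Z^{a+1}\subseteq G^a\subseteq Z^a$. Invariance of $G$ says that the decreasing chain $(G^a)$ is admissible. Its value is $\sum_a\theta(Z^{a+1})+\theta(G)$, contradicting maximality. This completes stage $i$.

*The first bound.* After stage $r$, every map lowers the total degree by zero or one. So the part of $X$ of total degree at least $a$, together with the part of $Y$ of total degree at least $a-1$, is invariant. By semistability, the total degree of a uniformly chosen homogeneous basis vector of $X$ is stochastically dominated by one plus that of $Y$. Taking means gives $\sum_j\nu_j\le1$.

*The second bound.* Form a graph on the nonzero homogeneous components of $X$ and $Y$, joining two components when some $A_j$ is nonzero between them. It has at most $p+q$ vertices. Each connected component spans an invariant pair. The values of $\theta$ on these pairs are nonpositive and sum to zero, so all are zero.

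If the $j$th degree were constant on each connected component, we would get $\nu_j=0$. Hence a spanning forest contains, for each $j\le r$, an edge that changes the $j$th degree. An edge changes at most one degree, so $r\le p+q-1$. ∎

For an edge $e=\{i,j\}$ of the complete graph on $K$ vertices, let $H_e=\{f\in\mathbb R^K:f(i)=f(j)\}$.

**Lemma A.8.** *Let $L:\mathbb R^K\to\operatorname{Hom}(X,Y)$ be linear, and suppose its values on a basis form a semistable system. For each edge $e$, let $Z_e$ be a pair closed under $L(f)$ for all $f\in H_e$. Then*

$$
\sum_e\theta(Z_e)\le\frac{p+q}2.
$$

*Proof.* Scan the edges with $\theta(Z_e)>0$ in decreasing order of $\theta(Z_e)$, keeping each edge that creates no cycle. This gives a forest $e_1,\dots,e_r$. The linear forms defining $H_{e_1},\dots,H_{e_r}$ are independent. Extend them to a basis of the dual space, and let $f^1,\dots,f^K$ be the dual basis. Then $f^j\in H_{e_i}$ for $j\ne i$. Semistability does not depend on the basis, so Lemma A.7 with $A_j=L(f^j)$ gives

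$$
\sum_i\theta(Z_{e_i})\le1,\qquad r+1\le p+q.
$$

For $z>0$, let $m(z)$ count the forest edges with $\theta(Z_{e_i})>z$. They form a spanning forest of the graph of all edges with $\theta(Z_e)>z$. That graph therefore has at most $\binom{m(z)+1}2\le m(z)(p+q)/2$ edges. Integrate over $z>0$ and use $\int_0^\infty m(z)\,dz\le1$. ∎

#### A.4.2. Proof of Proposition 3.4 for Deterministic Bins

Choose a partition of $\mathcal X$ that detects $F$ and has the fewest cells, say $K$. Restrict $F$ to the functions constant on cells; this does not increase its size. By minimality, the restricted form on $\mathbb R^K$ vanishes on $H_e^\ell$ for every edge $e$. We prove

$$
|F|\ge1+\binom K2. \tag{3}
$$

Together with $|F|\le\binom{k+1}2$, this gives $K\le k$.

Write $b_t=\dim E_t$. Let $N_{e,t}\subseteq E_t$ consist of the forms vanishing on $H_e^t$. Then $N_{e,0}=0$, $N_{e,\ell}=E_\ell$, and $L(f)N_{e,t}\subseteq N_{e,t-1}$ for $f\in H_e$. For subspaces $X\subseteq E_t$, put

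$$
\kappa(X)=\sum_e\dim(X\cap N_{e,t}),\qquad \sigma_t=\max_{0\ne X\subseteq E_t}\frac{\kappa(X)}{\dim X}.
$$

We have $\sigma_0=0$, $\sigma_\ell=\binom K2$ and $b_0=b_\ell=1$. Thus (3) follows by summing the inequalities

$$
\sigma_t\le\sigma_{t-1}+\frac{b_t+b_{t-1}}2,\qquad1\le t\le\ell. \tag{4}
$$

To prove (4), fix $0\ne X\subseteq E_t$. Write $LX'$ for the span of all $L(f)X'$. Starting from $X_0=0$, choose $X_{j-1}\subsetneq X_j\subseteq X$ to minimize $q_j/p_j$, where

$$
p_j=\dim X_j-\dim X_{j-1},\qquad q_j=\dim LX_j-\dim LX_{j-1}.
$$

Stop at $X_h=X$, and put $Y_j=LX_j$. Since $X_{j+1}$ was a candidate at step $j$, the ratios $q_j/p_j$ are nondecreasing. They are positive, because a nonzero form is not killed by every $L(f)$.

By minimality, the induced system $X_j/X_{j-1}\to Y_j/Y_{j-1}$ is semistable. Apply Lemma A.8 to the images of $X_j\cap N_{e,t}$ and $Y_j\cap N_{e,t-1}$ in these quotients. With $\lambda_j=p_j/q_j$, it gives

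$$
\kappa(X_j)-\kappa(X_{j-1})\le\lambda_j\big(\kappa(Y_j)-\kappa(Y_{j-1})\big)+p_j\frac{b_t+b_{t-1}}2.
$$

Sum over $j$ and set $\lambda_{h+1}=0$. As the $\lambda_j$ are nonincreasing, the first terms on the right add up to

$$
\sum_j(\lambda_j-\lambda_{j+1})\kappa(Y_j)\le\sigma_{t-1}\sum_j(\lambda_j-\lambda_{j+1})\dim Y_j=\sigma_{t-1}\sum_j\lambda_jq_j=\sigma_{t-1}\dim X.
$$

Dividing by $\dim X$ proves (4). ∎

### A.5. Proof of Theorem 3.1

**Part (a).** The joint distribution functions at length $\ell_0$ differ at some point $(c_1,\dots,c_{\ell_0})$. Replace each output by the index of its interval among those cut out by the $c_t$. The resulting sources have a finite alphabet, the same states, and the same $\ell_0$.

Let $F$ be the difference of their forms (1) at length $\ell_0$. Lemma A.1 gives $\ell_0+1\le|F|\le d_P+d_Q$. Proposition 3.4 supplies a quantizer that detects $F$. Composing it with the interval index preserves its class.

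**Part (b).** Let $\mathcal X=\{1,\dots,k+1\}$, and choose $F$ according to the class:

$$
F_{\rm int}=\prod_{t=1}^k\big(f_t(t+1)-f_t(t)\big),\qquad F_{\rm det}=\prod_{1\le i<j\le k+1}\big(f_{ij}(i)-f_{ij}(j)\big),
$$

$$
F_{\rm ran}=\det\big[f_t(i)-f_t(k+1)\big]_{t,i\le k}.
$$

For the products, every $E_t$ has dimension one. For the determinant, Laplace expansion gives $\dim E_t=\binom kt$. Thus $|F|=D_{\mathcal C}(k)+1$ in each case.

No $k$-bin quantizer of the class detects $F$. Intervals put two consecutive letters in one bin, and a deterministic quantizer puts some two letters in one bin. The functions of a randomized quantizer span at most $k-1$ dimensions modulo constants, so the determinant vanishes.

We now realize $F$ by a source. Let $\ell$ be its degree, and let $M=E_1\oplus\dots\oplus E_\ell$, of dimension $d=D_{\mathcal C}(k)$. Put $v=F$, and let $u$ read the coefficient of $F$ in $E_\ell$. Define $B(f)=L(f)$ on $E_t$ for $t\ge2$, and $B(f)G=G(f)F$ for $G\in E_1$. Since $F$ vanishes whenever an argument is constant, $B(1)=0$. With $\mu$ uniform on $\mathcal X$, put

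$$
A(f)=\mu(f)\,vu+\epsilon B(f).
$$

As $uv=1$, we may choose a basis in which $v=\mathbf 1$ and $u=\mathbf 1^{\mathsf T}/d$. For small $\epsilon>0$, all the matrices $A(\{x\})$ are then positive, and their sum is $\mathbf 1\mathbf 1^{\mathsf T}/d$. Together with $\pi=u$, they define a stationary $d$-state source $P$. Its hidden states are i.i.d., so its output is $1$-dependent.

Expanding (1) gives

$$
\mathbb E_P\prod_{t=1}^nf_t(s_t)=\sum_{\mathcal I}\ \prod_{I\in\mathcal I}\epsilon F\big((f_t)_{t\in I}\big)\prod_{t\notin\bigcup\mathcal I}\mu(f_t),
$$

where $\mathcal I$ ranges over families of disjoint length-$\ell$ intervals in $\{1,\dots,n\}$. The empty family gives the expectation under the one-state source $Q$ with law $\mu$. At length $\ell$, the difference is $\epsilon F\ne0$. If every $f_t$ is one of the functions of a $k$-bin quantizer $W\in\mathcal C$, every nonempty family contributes zero. Hence $WP=WQ$. ∎

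### A.6. Proof of Corollary 3.2

Let $\Phi(f)=(A^P(f),A^Q(f))$ for bounded Borel $f$, and let $\bar V$ be its finite-dimensional image. The vectors $\Phi(\mathbf 1\{s\le r_i\})$ span $\bar V$. Indeed, a functional annihilating them is integration against a signed measure that vanishes on all rational half-lines, and that measure is zero.

Choose indices $i$ that give a basis, and condition on the $\xi_{ji}$ at all other indices. The jittered quantizer has $W_j=(1-\eta)\mathbf 1\{q=j\}+\eta g_j$ for $j<k$. Therefore $(\Phi(W_j))_{j<k}$ has a conditional density on $\bar V^{k-1}$.

Each difference of length-$\ell_0$ pattern probabilities is a polynomial on $\bar V^{k-1}$, since $\Phi(W_k)=\Phi(1)-\sum_{j<k}\Phi(W_j)$. By Theorem 3.1(a), one of these polynomials is nonzero, so it is nonzero almost surely. This proves (a). For (b), apply Lemma A.3 to a separating quantizer and the entries of $A^P$ and $A^Q$. ∎

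### A.7. Proof of Theorem 3.3

There are finitely many choices of $(d_P,d_Q)$, and we take constants valid for all of them. For a fixed choice, the admissible parameters $\omega=(\pi^P,A^P,\pi^Q,A^Q)$ form a compact set $\Omega$. For each word $w$, the difference $S_\omega(w)=P(w)-Q(w)$ is a polynomial in $\omega$. By Hilbert's basis theorem, there is $\ell\ge1$ such that all these polynomials lie in the ideal $J$ generated by those with $|w|\le\ell$. Put

$$
\Delta(\omega)=\max_{|w|\le\ell}|S_\omega(w)|.
$$

Then $\Delta>0$ whenever $P\ne Q$.

For the interval and deterministic classes, let $\mathcal W$ contain all $k$-bin quantizers of $\mathcal X$ in the class. For the randomized class, take those with $W_j(x)\in\{0,1/(k\ell),\dots,1/k\}$ for $j<k$. A nonzero polynomial of degree at most $\ell$ cannot vanish on this whole grid. So, for forms of degree at most $\ell$, Proposition 3.4 holds with $W\in\mathcal W$.

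**Step 1: The quantized gap is at least $c\Delta$.** Let

$$
g(\omega)=\max_{W\in\mathcal W,\ |y|=\ell}|WP(y)-WQ(y)|.
$$

Suppose $g(\omega_i)/\Delta(\omega_i)\to0$ along a sequence with $\Delta(\omega_i)>0$. For each $w$, membership in $J$ and compactness of $\Omega$ show that $S_{\omega_i}(w)/\Delta(\omega_i)$ is bounded. A subsequence therefore converges for every $w$, to a function $S$ with $S(\emptyset)=0$ and $\max_{|w|\le\ell}|S(w)|=1$.

Vanishing of minors passes to the limit, so Lemma A.2 gives $S$ a representation of dimension at most $D_{\mathcal C}(k)$. By Lemma A.1, its first nonzero form has size at most $D_{\mathcal C}(k)$. This form has degree at most $\ell$, so some $W\in\mathcal W$ detects it. But each quantized difference of length at most $\ell$ is bounded by $k^\ell g(\omega_i)$, and so vanishes in the normalized limit. This contradiction proves $g\ge c\Delta$ on $\Omega$.

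**Step 2: The oracle needs at least $c/\Delta^2$ symbols.** Put $h_{w,x}(\omega)=P(x\mid w)-Q(x\mid w)$. We show that

$$
|h_{w,x}(\omega)|\le C\Delta(\omega)\qquad\text{for all }w,\ x\text{ and }\omega\in\Omega. \tag{5}
$$

By compactness, it suffices to do so near a fixed $\omega_0\in\Omega$.

First, the functions $h_{w,x}$ are holomorphic and uniformly bounded on one complex ball $\mathcal B$ about $\omega_0$. The argument follows Han & Marcus (2006). For either source, let $\phi_w(\alpha)=\alpha A_w/(\alpha A_w\mathbf 1)$, where $A_w$ is the product of the matrices of the letters of $w$. At $\omega_0$, one letter maps the probability simplex, with bounded Lipschitz constant, into a compact subset of its relative interior. There the Euclidean and Hilbert metrics are equivalent. By Lemma A.4, there is $m$ such that every $\phi_w$ with $|w|=m$ is $1/4$-Lipschitz on the simplex.

On a small $\rho$-neighborhood $\mathcal N$ of the simplex in the complex hyperplane $\alpha\mathbf 1=1$, these maps have derivative norm at most $1/2$. They thus map $\mathcal N$ into the $\rho/2$-neighborhood. For $\omega$ in a small ball $\mathcal B$, they still map $\mathcal N$ into itself. Taking $\rho$ and $\mathcal B$ small also ensures that $\pi/(\pi\mathbf 1)\in\mathcal N$ and that the denominators for words of length at most $m$ stay away from zero. Splitting any word into blocks of length $m$ now gives holomorphy and a uniform bound for $P(x\mid w)=\phi_w(\pi)A_x\mathbf 1$, and likewise for $Q$.

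Second, the identity

$$
h_{w,x}=\frac{S_\omega(wx)Q(w)-Q(wx)S_\omega(w)}{P(w)Q(w)}
$$

shows that the germ of $h_{w,x}$ belongs to $J\mathcal O$. Here $\mathcal O$ is the Noetherian local ring of holomorphic germs at $\omega_0$, with maximal ideal $\mathfrak m$.

Let $\mathcal H$ be the space of bounded holomorphic functions on $\mathcal B$ whose germs lie in $J\mathcal O$. Krull's intersection theorem gives $J\mathcal O=\bigcap_j(J\mathcal O+\mathfrak m^j)$. Membership in each term is a linear condition on finitely many Taylor coefficients. Hence $\mathcal H$ is a Banach space in the supremum norm. It is the union of the closed, convex, symmetric sets

$$
\mathcal H_j=\{h\in\mathcal H:\ |h(\omega)|\le j\Delta(\omega)\text{ for all }\omega\in\mathcal B\text{ with }\|\omega-\omega_0\|<1/j\}.
$$

By Baire's theorem, some $\mathcal H_j$ contains a ball about zero. The family $(h_{w,x})$ is bounded in $\mathcal H$, so (5) follows.

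Now $Q(x\mid w)\ge\gamma$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ bound the divergence between the length-$n$ laws by $C'n\Delta^2$. Pinsker's inequality then gives $n^*(P,Q)\ge c/\Delta^2$.

**Step 3: Concentration.** For each $W\in\mathcal W$, the hidden state together with the last $\ell$ bins is a stationary Markov chain. The next hidden state is state $1$ with probability at least $\gamma$, and the following $\ell$ steps then have a fixed law. So Lemma A.5 applies with $m=\ell+1$ and $\lambda=\gamma$.

Take a union bound over the finitely many quantizers and patterns. Except with probability $C\exp(-\min\{N,n\}g^2/C)$, all reference frequencies and the selected test frequency lie within $g/10$ of their means. On this event, the selected reference frequencies differ by at least $0.8g$, and the test frequency is within $0.2g$ of the correct one. The decision is therefore correct.

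Steps 1 and 2 give $g^2\ge c/n^*(P,Q)$, which proves the stated bound. Lengths below $\ell$ are covered by enlarging $C$. ∎
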